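# A stopping time-based policy iteration algorithm that is sublinear in the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite Markov decision process with $M$ nonzero transition probabilities, rewards in $[-1,1]$, discount factor $\beta$ and horizon $H=(1-\beta)^{-1}$. Successive approximation takes of the order of $MH$ operations. We give a randomized algorithm that finds an $\varepsilon$-optimal policy in an expected number of $MH^{8/9}\,\mathrm{polylog}(MH/\varepsilon)$ operations on real numbers, with exp and log counted as operations. Nothing is assumed about the transition structure. The algorithm combines Gauss-Seidel steps with policy evaluations that end at a stopping time.

The same exponent is obtained for average rewards. Up to logarithmic factors, the optimal gain of a multichain process is found within $\varepsilon$ in $M(C/\varepsilon)^{8/9}$ operations, given a bound $C$ on a solution of the modified optimality equations. If every policy reaches a given state within a known expected time $K$, an $\varepsilon$-optimal policy is found in $MK^{8/9}$ operations.

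## 1. Introduction and notations

This paper is concerned with the amount of work needed to solve a Markov decision process (MDP) with finitely many states and actions. Wessels [20] used stopping times to generate a family of successive approximation methods. Van der Wal [19] brought them into policy iteration for average rewards, with the Gauss-Seidel step of Hastings [9] as a special case. These papers prove convergence. They leave open whether a good choice of stopping times can lower the order of the work. We show that it can, once the maximization is smoothed and the stopping times are adapted during the computation.

Let $S=\{1,\dots,N\}$ be the state space and $A$ the action space, $|A|\ge2$. The rewards satisfy $|r(i,a)|\le1$, and the transition probabilities are $p(j|i,a)$. Let $M$ be the number of triples $(i,a,j)$ with $p(j|i,a)>0$, and $m_i$ the number of these triples that begin or end in $i$. So $\sum_i m_i\le2M$.

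We write $P_av(i)=\sum_jp(j|i,a)v(j)$. A policy $f$ is a map $S\to A$, and a randomized policy $\pi$ is a family of distributions $\pi(\cdot|i)$ on $A$. Their transition matrices are $P_f$ and $P_\pi$. The norm is the maximum norm. Inequalities, functions of vectors and the addition of scalars are componentwise.

For $0<\beta<1$ put $H=(1-\beta)^{-1}$. Let $v_{\beta,f}$ be the discounted return of $f$ and $v_\beta=\max_fv_{\beta,f}$. Let $g_f$ be the gain of $f$ and $g^*=\max_fg_f$.

We count operations on real numbers: arithmetic, comparisons, exp, log and random draws. The symbol $\tilde O$ hides a fixed power of $\log(MH/\varepsilon)$. The main result, theorem 6.3, reads as follows.

> For every such MDP and every $0<\varepsilon\le1$, a vector $v$ with $\|v-v_\beta\|\le\varepsilon$ and a policy $f$ with $v_{\beta,f}\ge v_\beta-\varepsilon$ can be computed in an expected number of $\tilde O(MH^{8/9})$ operations.

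For comparison, successive approximation takes $\tilde O(MH)$ operations. Goyal and Grand-Clément [8] show that of the order of $H$ sweeps are necessary for methods that form linear combinations of Bellman residuals. Lee and Ryu [11] prove a corresponding bound for average rewards. Sampling gives $\tilde O(M+N|A|H^2)$ operations (Jin et al. [10]), which helps only if actions have many successors. An interior point method gives $\tilde O(N^2|A|+N^{5/2})$ (van den Brand et al. [3]), which is far from linear in $M$ for sparse models. Howard's algorithm can take exponentially many iterations if $H$ is unrestricted (Fearnley [7], Zhong and Ye [21]). We know of no earlier bound $\tilde O(MH^c)$ with $c<1$ for general MDPs.

Several of our ingredients are old.

- Policy iteration is Newton's method (Puterman and Brumelle [16]). Its smoothed form is studied by Rust [17] and by Cen et al. [4], who prove local quadratic convergence. Li, Lan and Zhao [12] let the smoothing tend to zero.
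- The exponential transformation in section 4 is that of Todorov [18].
- Updating only the states with a large residual goes back to Moore and Atkeson [14]. Such updates are charged to the progress they make in Andersen, Chung and Lang [1].
- Lemma 5.1 concerns a form of the Schwarz alternating method, cf. Lions [13].

Our contribution is the way in which local and global steps are combined and paid for, in sections 5 and 6.

Section 2 explains the idea and section 3 defines the improvement step. Section 4 contains two lemmas, from which section 5 derives the accuracy and the cost of the step. Section 6 proves the main result and section 7 treats average rewards.

We need one result on linear equations. Cohen et al. [5], using the reductions of [6], solve row diagonally dominant systems in nearly linear time. We use the following case.

> Let $Q$ be a nonnegative $n\times n$ matrix with $m$ nonzero entries and row sums at most $\beta$, let $b\in\mathbb R^n$ and $0<\eta<1$. A randomized algorithm finds, with probability at least $1/2$, a vector $x$ with $\|(I-Q)x-b\|\le\eta\|b\|$ in $(n+m)\,\mathrm{polylog}(nH/\eta)$ operations.

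**Lemma 1.1.** Let $Q$ and $b$ be as above and $0<\zeta<1$. In an expected number of $(n+m)\,\mathrm{polylog}(nH(1+\|b\|)/\zeta)$ operations one can find $x$ with
$$x\le b+Qx,\qquad (I-Q)^{-1}b-\zeta\le x\le(I-Q)^{-1}b .$$

*Proof.* Solve the system with right-hand side $b-\zeta/(2H)$ up to a residual of $\zeta/(2H)$. Check the residual and repeat if necessary. Then $b-\zeta/H\le(I-Q)x\le b$. Now multiply by $(I-Q)^{-1}$, which is nonnegative with row sums at most $H$. □

## 2. Motivation of the algorithm

This section is informal and is not used in the proofs.

Instead of the discounted reward, maximize $\lambda$ times the discounted reward plus the discounted entropy of the actions. For large $\lambda$ this is almost the original problem. We increase $\lambda$ in stages, each time by a factor $1+\delta$. If $\pi$ is optimal at the present stage, the next optimality equation can be written, after a shift of the values, as
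$$v(i)=\log\sum_a\pi(a|i)^{1+\delta}\exp(\beta P_av(i)).$$
The value of $\pi$ itself is a lower bound for the solution. Call the difference the gap.

Take $\delta$ of the order of $D/H$, with $D$ much smaller than $\sqrt H$. There are then about $H/D$ stages, and each gap is at most $D$. A policy evaluation lowers the largest gap by a constant. This gives $D$ evaluations per stage and $H$ in total, so nothing has been gained yet.

However, in every single state the gaps of all stages together add up to $O(D)$. In a typical stage, therefore, only a small fraction of the states has a gap of order 1 or more. We would like to evaluate policies only up to the time at which the process leaves this small set.

The set is not known in advance. We search for it with Gauss-Seidel updates that ignore residuals below a threshold $q$. In effect this charges a toll $q$ for every step outside the part of the set found so far. The search runs in $R$ rounds, each with only a few evaluations on all of $S$. It turns out that a state causes an error only in the round in which it is found. Averaging over the rounds therefore reduces the error from $Hq$ to $Hq/R$.

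## 3. The modified policy improvement step

Fix integers $D\ge2$ and $R\ge1$, and numbers
$$q=R^2/H,\qquad 0<\zeta\le\frac1{24(D+2)}. \tag{3.1}$$
All linear systems are solved by lemma 1.1 with this $\zeta$. In sections 3 to 5, $\tilde O$ hides a fixed power of $\log(MHD/\zeta)$.

The input of the step is a randomized policy $\pi$ with positive entries, together with penalties $c(i,a)\ge0$ such that
$$c_\pi(i):=\sum_a\pi(a|i)c(i,a)\le \frac D{2H},\qquad i\in S. \tag{3.2}$$
Define
$$Gv(i):=\log\sum_a\pi(a|i)\exp\bigl(-c(i,a)+\beta P_av(i)\bigr), \tag{3.3}$$
$$\sigma_v(a|i):=\pi(a|i)\exp\bigl(-c(i,a)+\beta P_av(i)-Gv(i)\bigr). \tag{3.4}$$
Then $\sigma_v$ is a randomized policy. The operator $G$ is monotone and convex, and $G(v+t)=Gv+\beta t$ for scalars $t$. So $G$ is a contraction and has a unique fixed point $v^*$. Since $G0\le0$, we have $v^*\le0$.

Call $v$ a *subsolution* if $v\le Gv$. Every subsolution satisfies $v\le v^*$. By Jensen's inequality,
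$$Gv\ge-c_\pi+\beta P_\pi v. \tag{3.5}$$

We begin by evaluating $\pi$. Lemma 1.1 gives a vector $v_0$ with
$$v_0\le-c_\pi+\beta P_\pi v_0,\qquad v_0\ge-(I-\beta P_\pi)^{-1}c_\pi-\zeta\ge-D. \tag{3.6}$$
By (3.5), $v_0$ is a subsolution. The *gap* is $E:=v^*-v_0$, so $0\le E\le D$.

A current subsolution $v$, initially $v_0$, is changed by two operations.

**Evaluation on $\Omega\subset S$.** Put $\sigma=\sigma_v$ and $\rho=Gv-v\ge0$. Consider the system
$$x=\rho+\beta P_\sigma x\ \text{ on }\Omega,\qquad x=0\ \text{ outside }\Omega. \tag{3.7}$$
Compute an approximate solution $x$ by lemma 1.1 and replace $v$ by $v+x^+$.

The exact solution of (3.7) is
$$x^*(i)=\mathbb E_{i,\sigma}\sum_{n<\tau}\beta^n\rho(X_n),$$
where $X_n$ is the state at time $n$ and $\tau$ is the exit time from $\Omega$. On $\Omega$ this is the transition memoryless stopping time of [19] with stopping set $S\times(S\setminus\Omega)$. Because of the discounting, it need not be finite.

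**Gauss-Seidel step.** As long as there is a state $i$ with $Gv(i)>v(i)+q$, replace $v(i)$ by $Gv(i)$.

The improvement step consists of rounds $t=0,\dots,R-1$. We write $v_t$ for the vector $v$ after $t$ rounds, and put
$$B_t:=\{i\in S\mid v_t(i)\ge v_0(i)+1\}.$$
Round $t$ has three parts.

**(a)** Let $h$ be the solution of $h=1$ on $B_t$ and $h=\beta P_\pi h$ outside $B_t$. Thus $h$ is the discounted probability of reaching $B_t$ under the input policy. Compute $\tilde h$ with $\tilde h=1$ on $B_t$ and $h-\zeta\le\tilde h\le h$. Put $\Omega_t:=\{i\mid\tilde h(i)\ge1/4\}$.

**(b)** Repeat $8(D+2)\lceil\log_2D\rceil$ times: an evaluation on $\Omega_t$, followed by a Gauss-Seidel step. If $\Omega_t$ is empty, only the first repetition has an effect and the others are skipped.

**(c)** Perform five evaluations on $S$.

After the last round, perform $3R+\lceil\log_2(1/\zeta)\rceil$ evaluations on $S$. The output is the final vector $\bar v$ and the improved policy $\sigma_{\bar v}$.

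Notice that $B_t\subset\Omega_t$, and that
$$h\ge\tfrac14\ \text{ on }\Omega_t,\qquad h\le\tfrac13\ \text{ outside }\Omega_t. \tag{3.8}$$

## 4. Some preliminary results

We start with a comparison principle.

**Lemma 4.1.** Let $v,w\in\mathbb R^N$.

(i) If $(Gw-w)(i)\ge(Gv-v)(i)$ whenever $w(i)>v(i)$, then $w\le v$.

(ii) If $Gw\le w+\eta$ for a scalar $\eta$, then $v^*\le w+H\eta$.

*Proof.* (i) Suppose that $w-v$ has a positive maximum $d$, attained in $i$. Then $Gw\le Gv+\beta d$. Hence $(Gw-w)(i)\le(Gv-v)(i)-(1-\beta)d$, a contradiction.

(ii) We have $G(w+H\eta)\le w+\eta+\beta H\eta=w+H\eta$. Now iterate $G$. □

The convexity of exp gives, for every vector $w$,
$$\exp(\beta P_aw)\le1+\beta P_a(e^w-1). \tag{4.1}$$
By (3.4), $G(v+w)(i)-Gv(i)=\log\sum_a\sigma_v(a|i)\exp(\beta P_aw(i))$. So Jensen's inequality and (4.1) yield, with $\sigma=\sigma_v$,
$$\beta P_\sigma w\le G(v+w)-Gv\le\log\bigl(1+\beta P_\sigma(e^w-1)\bigr). \tag{4.2}$$

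**Lemma 4.2.** Let $v$ be a subsolution.

(i) An evaluation or a Gauss-Seidel step turns $v$ into a subsolution $v'\ge v$.

(ii) Let $w$ be a subsolution with $w\le v$ outside $\Omega$ and $w\le v+d$ on $S$, where $d>0$. Then an evaluation on $\Omega$ gives a vector $v'$ with
$$w\le v'+d-\tfrac12\min(d,1)+\zeta .$$

*Proof.* (i) For a single Gauss-Seidel update this follows from the monotonicity of $G$. There are finitely many updates, since each raises a component by more than $q$ and $v$ stays below $v^*$.

For an evaluation, lemma 1.1 and $\rho\ge0$ give $x^+\le\rho+\beta P_\sigma x^+$ on all of $S$. By (4.2),
$$G(v+x^+)\ge v+\rho+\beta P_\sigma x^+\ge v+x^+ .$$

(ii) Put $\xi=(w-v)^+$ and $\varphi=e^\xi-1$. Then $0\le\xi\le d$, and $\varphi=0$ outside $\Omega$. In a state with $\xi>0$, (4.2) gives
$$\xi\le Gw-v\le G(v+\xi)-v\le\rho+\log(1+\beta P_\sigma\varphi).$$
Therefore
$$\varphi-\beta P_\sigma\varphi\le e^\xi(1-e^{-\rho})\le e^d\rho .$$
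In a state with $\xi=0$ the inequality $\varphi-\beta P_\sigma\varphi\le e^d\rho$ is trivial. Hence $\varphi\le e^dx^*$, where $x^*$ solves (3.7). It follows that
$$\xi-x^*\le\xi-e^{\xi-d}+e^{-d}\le d-1+e^{-d}\le d-\tfrac12\min(d,1).$$
Here we used that $s\mapsto s-e^{s-d}$ increases on $[0,d]$. Finally, $v'\ge v+x^*-\zeta$. □

In particular $v$ never decreases, so $B_0\subset B_1\subset\dots\subset B_R$.

## 5. The modified step closes the gap with few evaluations on $S$

Fix a round $t$, and write $B=B_t$ and $\Omega=\Omega_t$. Let $z$ be the solution of
$$z=\max\{v_t,\ Gz-q\,1_{S\setminus B}\}.$$
It exists and is unique because the right-hand side is a contraction in $z$. This is the problem with tolls from section 2, with the option of stopping with reward $v_t$. It is used only in the analysis.

We have $v_t\le Gv_t\le Gz$, so $z$ is a subsolution and $-D\le v_t\le z\le0$. Moreover,
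$$Gz-z\le q\,1_{S\setminus B},\quad\text{with equality wherever }z>v_t. \tag{5.1}$$

**Lemma 5.1.** At the end of part (b) we have $v\ge z-1$.

*Proof.* At the start $z-v\le D$. So it suffices to show that, if $z-v\le d$ with $1\le d\le D$, then $8(D+2)$ repetitions give $z-v\le d/2$.

Put $\alpha=d/(2(D+2))$. By (3.1), $12\zeta\le\alpha\le1/2$. For a vector $u\ge0$ define
$$z_u:=(1+\alpha)z-\alpha u .$$
As $z\le0$, we have $z_u\le z-\alpha u$. Further, $z$ is a convex combination of $z_u$ and $u$, so
$$Gz_u-z_u\ge(1+\alpha)(Gz-z)-\alpha(Gu-u). \tag{5.2}$$

Let $y=\log(1+3h)$. Then $0\le y\le\log4$, and $y=\log4$ on $B$. By (3.8), $y\le\log2$ outside $\Omega$. From $c\ge0$ and (4.1) we get
$$Gy\le\log(1+3\beta P_\pi h)=y\quad\text{outside }B. \tag{5.3}$$

We claim that, for every scalar $\gamma\ge0$:
$$\text{if }v\ge z_{y+\gamma+1/4}\text{ before a repetition, then }v\ge z_{y+\gamma}\text{ after it.} \tag{5.4}$$

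First consider the evaluation. Let $u$ be the constant vector $\log2+\gamma+1/4$. Then $Gu\le u$, so $z_u$ is a subsolution by (5.2). The bounds on $y$ give $z_u\le v$ outside $\Omega$, and $z_u\le v+\alpha\log2$ on $S$. By lemma 4.2(ii), after the evaluation
$$v\ge z_u-\alpha\bigl(\tfrac12\log2+\tfrac1{12}\bigr)\ge z_u-\alpha\bigl(\log2-\tfrac14\bigr).$$
On $B$ the last vector equals $z_{y+\gamma}$. So $v\ge z_{y+\gamma}$ on $B$.

After the Gauss-Seidel step this is still true, and in addition $Gv-v\le q$ on $S$. Suppose that $z_{y+\gamma}(i)>v(i)$ at this point. Then $i\notin B$ and $z(i)>v_t(i)$, so $(Gz-z)(i)=q$ by (5.1). Also $G(y+\gamma)(i)\le y(i)+\gamma$ by (5.3). Thus (5.2) gives
$$(Gz_{y+\gamma}-z_{y+\gamma})(i)\ge q\ge(Gv-v)(i).$$
Lemma 4.1(i) now yields $z_{y+\gamma}\le v$, which proves (5.4).

If $z-v\le d$, then $v\ge z_{y+\gamma}$ for $\gamma=d/\alpha=2(D+2)$. By (5.4), after $8(D+2)$ repetitions
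$$v\ge z_y=z-\alpha(y-z)\ge z-\alpha(\log4+D)\ge z-d/2 .\qquad\square$$

The next lemma shows that a round leaves an error only in the states that it discovers.

**Lemma 5.2.** There is a vector $w_t$ with
$$w_t\le v_{t+1}+1,\qquad Gw_t\le w_t+q\,1_{B_{t+1}\setminus B_t}.$$

*Proof.* Let $w=w_t$ be the unique solution of $w=\min\{z+2,\,Gw\}$. It is a subsolution. By lemma 5.1, $w\le v+3$ at the end of part (b). By lemma 4.2(ii), an evaluation on $S$ lowers any upper bound $d\ge1$ on $w-v$ by at least $\frac12-\zeta\ge\frac25$. So part (c) gives $w\le v_{t+1}+1$.

Let $i$ be a state with $Gw(i)>w(i)$. Then $w(i)=z(i)+2$, and by (5.1)
$$0<(Gw-w)(i)\le G(z+2)(i)-z(i)-2\le(Gz-z)(i)\le q\,1_{S\setminus B_t}(i).$$
Hence $i\notin B_t$ and $(Gw-w)(i)\le q$. Finally,
$$v_{t+1}(i)\ge w(i)-1=z(i)+1\ge v_0(i)+1,$$
so $i\in B_{t+1}$. □

**Theorem 5.3.** The output of the improvement step satisfies
$$v^*-3\zeta\le\bar v\le v^*,\qquad 0\le G\bar v-\bar v\le3\zeta .$$

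*Proof.* Let $w$ be the average of $w_0,\dots,w_{R-1}$. The sets $B_{t+1}\setminus B_t$ are disjoint and $G$ is convex, so $Gw\le w+q/R$. By lemmas 4.1(ii) and 5.2,
$$v^*\le w+Hq/R\le v_R+1+R .$$

Now apply lemma 4.2(ii) to the subsolution $v^*$. The first $3R$ of the final evaluations bring the error down to at most 1. Each further evaluation replaces an error bound $d\le1$ by $d/2+\zeta$. So the final error is at most $3\zeta$. The second assertion follows from $\bar v\le G\bar v\le Gv^*=v^*$. □

**Theorem 5.4.** The expected number of operations in the improvement step is
$$\tilde O\Bigl(RM+\bigl(H/R^2+DR\bigr)\sum_im_iE(i)\Bigr).$$

*Proof.* We store the numbers $P_av(i)$, the terms and the sums in (3.3), and a list of the states with $Gv(i)>v(i)+q$. A change in $v(j)$ affects one term for every triple $(i,a,j)$ with $p(j|i,a)>0$. So the stored data can be updated in $O(m_j)$ operations.

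Since $-D\le v\le Gv\le0$, all right-hand sides in (3.7) are bounded by $D$. By lemma 1.1, an evaluation on a nonempty set $\Omega$ therefore costs $\tilde O(\sum_{i\in\Omega}m_i)$, the updating of the data included.

*Work on all of $S$.* The computation of $v_0$, parts (a) and (c), and the final evaluations together cost $\tilde O(RM)$.

*Gauss-Seidel steps.* Each update in state $i$ raises $v(i)$ by more than $q$, while $v(i)$ rises by at most $E(i)$ in total. So these updates cost $O(q^{-1}\sum_im_iE(i))$, and $q^{-1}=H/R^2$.

*Evaluations in part (b).* By (3.5) and (3.6), $E\ge\beta P_\pi E$. Also $E\ge1$ on $B_t$. Thus $E-h\ge0$ on $B_t$, and $E-h\ge\beta P_\pi(E-h)$ outside $B_t$. It follows that $E\ge h$ on $S$. By (3.8),
$$\sum_{i\in\Omega_t}m_i\le4\sum_im_iE(i).$$
There are $\tilde O(DR)$ such evaluations, which completes the proof. □

## 6. The modified policy iteration algorithm is sublinear in the horizon

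Let $0<\varepsilon\le1$ and put
$$D=\lceil H^{1/3}\rceil,\qquad R=\lceil H^{2/9}\rceil,\qquad\delta=\frac D{2H(2+\log|A|)},\qquad\lambda_k=\delta(1+\delta)^{k-1}.$$
Then $D\ge2$ and $\delta\le1$. Let $n$ be the first positive integer with $\lambda_n\ge4H\log|A|/\varepsilon$. Then $n=\tilde O(H/D)$. Take
$$\zeta=\min\Bigl\{\frac1{24(D+2)},\ \frac1{4n},\ \frac{\varepsilon\delta^2}{24H}\Bigr\}.$$

The algorithm starts from the uniform policy $\pi_0$. For $k=0,\dots,n-1$ it applies the improvement step to $\pi_k$, with penalties
$$c_0(i,a)=\delta(1-r(i,a)),\qquad c_k(i,a)=-\delta\log\pi_k(a|i)\quad(k\ge1).$$
These penalties are nonnegative. They satisfy (3.2), since $c_0\le2\delta$ and a distribution on $A$ has entropy at most $\log|A|$.

Let $G_k$ be the operator of step $k$, $E_k$ its gap, and $\bar v_k$ and $\pi_{k+1}$ its output. By (3.4), for $k\ge1$,
$$\log\pi_{k+1}(a|i)=(1+\delta)\log\pi_k(a|i)+\beta P_a\bar v_k(i)-G_k\bar v_k(i). \tag{6.1}$$

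**Lemma 6.1.** In every state, $\sum_{k=0}^{n-1}E_k\le2D$.

*Proof.* For a randomized policy $\pi$ let $e_\pi(i)=-\sum_a\pi(a|i)\log\pi(a|i)$, and let
$$\Phi(\pi):=(I-\beta P_\pi)^{-1}e_\pi$$
be its discounted entropy. So $0\le\Phi(\pi)\le H\log|A|$.

Let $k\ge1$. By (3.6), the starting vector of step $k$ is at least $-\delta\Phi(\pi_k)-\zeta$.

Next, average (6.1) with the weights $\pi_{k+1}(a|i)$, and use Gibbs' inequality $\sum_a\pi_{k+1}\log\pi_k\le\sum_a\pi_{k+1}\log\pi_{k+1}$. This gives
$$\bar v_k\le G_k\bar v_k\le-\delta e_{\pi_{k+1}}+\beta P_{\pi_{k+1}}\bar v_k ,$$
and hence $\bar v_k\le-\delta\Phi(\pi_{k+1})$. With theorem 5.3 we obtain
$$E_k\le\delta\bigl(\Phi(\pi_k)-\Phi(\pi_{k+1})\bigr)+4\zeta .$$
The sum over $k\ge1$ is at most $\delta H\log|A|+4\zeta n\le D/2+1\le D$. Finally, $E_0\le D$. □

The values are recovered from the recursion
$$u_1=\bar v_0+H(\delta+\log|A|),\qquad u_{k+1}=(1+\delta)u_k+\bar v_k .$$
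The algorithm returns $v=u_n/\lambda_n$ and a policy $f$ for which $f(i)$ maximizes $r(i,a)+\beta P_av(i)$.

**Lemma 6.2.** $\|v-v_\beta\|\le\varepsilon/4$ and $\|v-v_{\beta,f}\|\le\varepsilon/4$.

*Proof.* Put $\eta_1=G_0\bar v_0-\bar v_0$ and $\eta_{k+1}=(1+\delta)\eta_k+G_k\bar v_k-\bar v_k$. Then
$$\log\pi_k(a|i)=\lambda_kr(i,a)+\beta P_au_k(i)-u_k(i)-\eta_k(i). \tag{6.2}$$
For $k=1$ this is (3.4), and the induction step is (6.1). By theorem 5.3,
$$0\le\frac{\eta_n}{\lambda_n}\le3\zeta\sum_{k\ge1}\lambda_k^{-1}\le\frac{6\zeta}{\delta^2}\le\frac\varepsilon{4H}.$$

The maximum over $a$ of the left-hand side of (6.2) lies between $-\log|A|$ and $0$. Taking $k=n$ and dividing by $\lambda_n$, we find
$$\Bigl|\max_a\{r(i,a)+\beta P_av(i)\}-v(i)\Bigr|\le\frac\varepsilon{4H},\qquad i\in S .$$
The maximum is attained by $f$. Both assertions now follow, because the optimality operator and the operator of $f$ are contractions with modulus $\beta$. □

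**Theorem 6.3.** For every finite MDP with rewards in $[-1,1]$, every $0<\beta<1$ and every $0<\varepsilon\le1$, the algorithm returns $v$ and $f$ with
$$\|v-v_\beta\|\le\varepsilon,\qquad v_{\beta,f}\ge v_\beta-\varepsilon .$$
The expected number of operations is $\tilde O(MH^{8/9})$.

*Proof.* The accuracy follows from lemma 6.2. Lemmas 6.1 and 6.2 hold for every outcome of the random draws. So we may add the bounds of theorem 5.4 over the $n=\tilde O(H/D)$ steps and use $\sum_k\sum_im_iE_k(i)\le4DM$. The total is
$$\tilde O\Bigl(M\Bigl(\frac{HR}D+\frac{HD}{R^2}+D^2R\Bigr)\Bigr).$$
Each of the three terms in the inner parentheses is $O(H^{8/9})$. □

## 7. The average reward criterion

We now turn to the criterion of [19]. Both reductions below are of a known type: see Zurek and Chen [22] for the first and Bertsekas [2] for the second. With successive approximation in place of theorem 6.3 they give the exponent 1. In this section $\tilde O$ hides a fixed power of $\log(MC/\varepsilon)$ or $\log(MK/\varepsilon)$, respectively.

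In every finite MDP, $P_ag^*\le g^*$ for all $a$. Moreover, the modified optimality equations have a solution (Puterman [15], section 9.1): there are a vector $w$ and a policy $f^*$ with
$$r(\cdot,a)+P_aw\le g^*+w\ \text{ for all }a,\qquad r_{f^*}+P_{f^*}w=g^*+w,\qquad P_{f^*}g^*=g^*. \tag{7.1}$$
Here $r_f(i)=r(i,f(i))$.

Let $\Theta$ be the largest expected number of visits to states $j$ with $P_fg^*(j)<g^*(j)$, over all policies $f$ and starting states. Such states are transient under $f$, so $\Theta$ is finite. If $g^*$ is constant, then $\Theta=0$.

**Theorem 7.1.** Let $0<\varepsilon\le1$. Let a number $C\ge1$ be given such that (7.1) has a solution with $\|w\|\le C$. Then a vector $g$ and a policy $f$ with
$$\|g-g^*\|\le\varepsilon,\qquad g_f\ge g^*-(1+3\Theta)\varepsilon$$
can be computed in an expected number of $\tilde O(M(C/\varepsilon)^{8/9})$ operations.

*Proof.* Take $H=3C/\varepsilon$. For every policy $f$, (7.1) gives
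$$v_{\beta,f}\le\sum_{k\ge0}\beta^kP_f^k(g^*+w-P_fw)\le Hg^*+w-(1-\beta)\sum_{k\ge0}\beta^kP_f^{k+1}w ,$$
with equality for $f^*$. Hence $\|v_\beta-Hg^*\|\le2C$.

Let $v$ and $f$ be given by theorem 6.3 with accuracy 1, and put $g=v/H$ and $\hat g=v_{\beta,f}/H$. Both vectors are within $(2C+1)/H\le\varepsilon$ of $g^*$. If $P_f^*$ is the Cesàro limit of the powers of $P_f$, then
$$g_f=P_f^*\hat g\ge P_f^*g^*-\varepsilon .$$

Further, $\hat g-P_f\hat g=(r_f-P_f\hat g)/H$ has norm at most $2/H\le\varepsilon$. So $0\le g^*-P_fg^*\le3\varepsilon$, and
$$g^*-P_f^*g^*=\sum_{k\ge0}P_f^k(g^*-P_fg^*)\le3\varepsilon\Theta .\qquad\square$$

Under a recurrence condition the dependence on $\varepsilon$ becomes polylogarithmic.

**Theorem 7.2.** Let a state $s$ and a number $K\ge1$ be given such that $\nu=\min\{k\ge1\mid X_k=s\}$ satisfies $\mathbb E_{i,f}\nu\le K$ for all $i$ and $f$. Let $0<\varepsilon\le1$. Then $g^*$ can be computed within $\varepsilon$, together with a policy $f$ with $g_f\ge g^*-\varepsilon$, in an expected number of $\tilde O(MK^{8/9})$ operations.

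*Proof.* All gains are now constant, and we treat them as scalars. Put $\eta=\varepsilon/(5K)$. For $g\in[-1,1]$ let $w_g$ be the fixed point of
$$Lx(i):=\max_a\Bigl\{r(i,a)-g+\sum_{j\ne s}p(j|i,a)x(j)\Bigr\}.$$
This is the largest expected sum of the rewards $r-g$ before time $\nu$, so $\|w_g\|\le2K$.

We compute $w_g$ by successive approximation with a geometric stopping time. Let $1-\beta=1/(2K)$, and replace the current vector $z$ by the solution $x$ of
$$x=\beta Lx+(1-\beta)z. \tag{7.2}$$
Let $f$ attain the maximum in $Lx$, and let $\bar P_f$ be $P_f$ with column $s$ set to zero. Then
$$x-w_g\le\beta\bar P_f(x-w_g)+(1-\beta)\|z-w_g\| .$$
The row sums of $\sum_k\bar P_f^k$ are at most $K$, so $x-w_g\le\frac12\|z-w_g\|$. A maximizer in $Lw_g$ gives the same bound for $w_g-x$.

Equation (7.2) belongs to a discounted MDP with horizon $2K$ and one extra absorbing state. If we start from $z=0$, its rewards stay bounded by an absolute constant. So $O(\log(2K/\eta))$ applications of theorem 6.3, after rescaling the rewards, give $\|z-w_g\|\le\eta/(2K)$. A policy attaining the maximum in $Lz$ then earns at least $w_g-\eta$ before time $\nu$.

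By the renewal reward theorem, a policy $f$ started in $s$ earns $(g_f-g)\mathbb E_{s,f}\nu$ before time $\nu$. Hence $z(s)\ge0$ implies $g^*\ge g-\eta$, and $z(s)<0$ implies $g^*\le g+\eta$. Bisection on $[-1,1]$ therefore finds a $g$ with $|g-g^*|\le2\eta$ in $O(\log(1/\eta))$ trials.

For this $g$ we have $w_g(s)\ge-2K\eta$. The corresponding policy $f$ thus satisfies $(g_f-g)\mathbb E_{s,f}\nu\ge-(2K+1)\eta$. Since $\nu\ge1$, it follows that
$$g_f\ge g^*-(2K+3)\eta\ge g^*-\varepsilon .\qquad\square$$

## 8. Remarks and extensions

(i) The three terms in the proof of theorem 6.3 are the costs of the evaluations on $S$, the Gauss-Seidel steps and the stopped evaluations. The exponent $8/9$ comes from balancing them. We do not claim that it is best possible.

(ii) There is no conflict with the lower bounds of [8] and [11]. In the methods considered there, information travels over one transition per sweep. Here it travels over many transitions at a time, through the linear solver and through chains of Gauss-Seidel updates.

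(iii) In [19] the stopping times singled out for computation are those for which the step can be carried out one component at a time. The exit times used here allow arbitrary cycles. They are affordable because of lemma 1.1, and because lemma 6.1 keeps the sets $\Omega_t$ small on average.

(iv) Randomness enters only through lemma 1.1. It affects the running time, but not the guarantees on the output. We have not analysed rounding errors, and the logarithmic factors of the linear solver are large. So no claim is made about practical speed.

(v) The theorems concern the smoothed algorithm of sections 3 and 6. They give no bound on the number of iterations of the unsmoothed algorithms in [19]. The convexity of $G$ is used throughout sections 4 and 5, so the proof does not carry over to two-person games as it stands.
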